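Claude

*Autonomous unpublished manuscript*

UDC 519.816

# WORST-CASE PROBABILITY OF LOSING A LOCAL MINIMUM UNDER POINTWISE MOMENT BOUNDS FOR A BIASED ESTIMATE OF THE GOAL FUNCTION

In stochastic programming the goal function $H(x)$, $x\in R^n$, can seldom be evaluated, and a random estimate $h(x,\xi)$ is minimized in its place. The estimate may be biased and nonconvex. Both happen when a probability function is replaced by a kernel estimate. In that example moments of the derivatives at a fixed point are easy to bound, but the Lipschitz constant of the Hessian grows quickly as the smoothing is reduced, and it may be infinite. We ask what such pointwise moments imply about the existence of a local minimum of $h$ near a local minimum $x^*$ of $H$.

Tamm treated this question for unbiased estimates in [1] and for biased ones in [2]. The theorem of [2] bounds the probability of failure by three terms. They contain the variances of the gradient, of the Hessian, and of a Lipschitz constant of the Hessian. If $\bar c$ is the mean of that constant and $m$ is the curvature of $H$, the bound is informative only when $\bar c$ times the standard deviation of the gradient is less than $m^2/4$. The more recent perturbation theorems of Kuchibhotla [3] and Spokoiny [4] also give expansions of the solution. They require control of the Hessian, or of a Taylor remainder, uniformly over a ball.

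More is known for sample averages with additional structure: light tails [5, 6], a random Hölder constant [7], convexity [8], or finite Vapnik–Chervonenkis dimension [9]. None of this structure is assumed here, and those results are not superseded. For general random fields, the classical passage from pointwise moments to uniform estimates uses moments of order greater than $n$ [10, 11].

In this paper $Eh$ grows quadratically up to a bias term, and the gradient and Hessian of $h-Eh$ have bounded $p$-th moments at each point of a ball, where $n\ge2$ and $1<p<\infty$. Under these assumptions we find the order of the largest possible probability of failure, for every bound on the Lipschitz constant of the Hessian of $h-Eh$. The upper and lower estimates agree up to a factor in the probability and a factor in the Lipschitz bound. Both factors depend on $p$ only, and not on $n$. In particular, the Lipschitz condition can be dropped if and only if $p>(n-1)/2$. For variances, as in [2], this means $n\le4$. When $n\ge5$, a smooth unbiased estimate with arbitrarily small variances of the gradient and Hessian may have no stationary point at all. To our knowledge, the two-sided estimate and this threshold are new.

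Several of the tools are known. Comparing the value at $x^*$ with the values on a surrounding sphere is Cramér's argument, see [12]. Sobolev inequalities on spheres are used to gain one dimension in [13, 14], and Lemma 1 is a truncated inequality of that kind with absolute constants. Lemma 2 adapts the usual test functions for capacities [15].

Throughout, $q=p/(p-1)$, norms are Euclidean or operator norms, and primes denote derivatives in the decision variable. We write $[Z]_p=(E\|Z\|^p)^{1/p}$. Random functions are jointly measurable, and outer probability is meant where necessary. Positive constants $C,C_0,C_1,\dots$ depend on $p$ only, while $C_{n,p}$ may also depend on $n$. The values of $C$ and $C_{n,p}$ may change from line to line.

Let $S$ be the unit sphere, $\sigma$ the uniform distribution on $S$, and $\theta$ a random vector with law $\sigma$. We use the standard estimates

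$$[\theta^Tx]_p+[\theta^Tx]_q\le \frac{C\|x\|}{\sqrt n},\qquad P\{\|\theta-y\|\le t\}\le t^{n-1}\quad(y\in S,\ 0<t\le1).\tag{1}$$

We also use that the first three derivatives of $\|x\|$ and $x/\|x\|$ are bounded on $S$ by absolute constants. Fix a nonincreasing $C^\infty$ function $\eta$ with $\eta(t)=1$ for $t\le1/4$ and $\eta(t)=0$ for $t\ge1/2$. For $\alpha,\beta>0$ and $0\le w\le1$ put

$$J(\alpha,\beta,w)=\left(\int_w^1\min(\alpha,\beta t)^q\,t^{-(n-2)/(p-1)}\,dt\right)^{1/q}.$$

The value $J(\alpha,\beta,0)$ is finite exactly when $p>(n-1)/2$.

The upper and lower estimates rest on one lemma each.

**Lemma 1.** *Let $0<\alpha\le\beta$, and let $u$ be twice continuously differentiable near the closed unit ball. Put*

$$W=\max\{|u|/\alpha,\ \|u'\|/\alpha,\ \|u''\|/\beta\},\qquad N=\Big(\int_SW^p\,d\sigma\Big)^{1/p}.$$

*If $0<w\le1/4$ and $u''$ has Lipschitz constant $\lambda$ in the ball, then*

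$$\max_S|u|\le600\,J(\alpha,\beta,w)\,N+23\lambda w^3 .$$

*If $p>(n-1)/2$, then $\max_S|u|\le600\,J(\alpha,\beta,0)\,N$ without a Lipschitz condition.*

Proof. Fix $z\in S$. Let $g(t)$ and $M(t)$ be the means of $u$ and $W$ over the points $z\cos t+v\sin t$, where $v$ is uniform among the unit vectors orthogonal to $z$. Then $g(0)=u(z)$ and

$$|g|\le\alpha M,\qquad|g'|\le\alpha M,\qquad|g''|\le(\alpha+\beta)M\le2\beta M.$$

Jensen's inequality and polar coordinates on $S$ give $\int_0^\pi M^p\sin^{n-2}t\,dt\le\pi N^p$.

Let $0\le w\le 1/4$, $\varphi_0=\arcsin w<1/2$ and $\tau=\alpha/\beta\le 1$. For $\varphi\in[\varphi_0,1]$ the function $T(t)=\max\{0,\min(t-\varphi,\tau-t)\}$ vanishes at $\varphi$ and at $1$. Integration by parts gives

$$g(1)-g(\varphi)=\int_\varphi^1\big[(1-T')g'-Tg''\big]\,dt.$$

Here $0\le1-T'\le2$, and $1-T'=0$ for $\varphi<t<\tau/2$. Hence $\alpha(1-T')\le4\min(\alpha,\beta t)$. Also $\beta T\le\min(\alpha,\beta t)$. So the integrand is at most $6\min(\alpha,\beta t)M$ in absolute value. Moreover,

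$$|g(1)|\le\int_{1/2}^1(2|g|+|g'|)\,dt\le6\int_{1/2}^1\min(\alpha,\beta t)M\,dt.$$

Add these estimates, apply Hölder's inequality, and take $\sin t$ as the new variable. Since $t\le2\sin t$ and $\cos t\ge1/2$ on $[0,1]$, we get

$$|g(\varphi)|\le12\int_{\varphi_0}^1\min(\alpha,\beta t)M\,dt\le76\,J(\alpha,\beta,w)N,\qquad\varphi_0\le\varphi\le1.\tag{2}$$

For $w=0$ the choice $\varphi=0$ proves the second assertion.

For $w>0$ put $\varphi_i=2\arcsin(\sqrt i\,w)$, $i=1,2,3$. These angles lie in $[\varphi_0,1]$, and the corresponding points are at distance $2\sqrt i\,w$ from $z$. Average the second-order Taylor polynomial of $u$ at $z$ over $v$. The terms odd in $v$ disappear, leaving a polynomial of degree at most two in $\sin^2(t/2)$. Its third difference at the nodes $0,w^2,2w^2,3w^2$ is zero. Bounding the Taylor remainders, we obtain

$$|g(0)-3g(\varphi_1)+3g(\varphi_2)-g(\varphi_3)|\le\frac\lambda6(2w)^3\big(3+3\cdot2^{3/2}+3^{3/2}\big)\le23\lambda w^3.$$

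Together with (2) this proves the first assertion. ∎

**Corollary.** *Let $p>(n-1)/2$, and let $u$ be a random function, twice continuously differentiable near the closed unit ball. If $u(0)=0$, $[u'(y)]_p\le\beta$ and $[u''(y)]_p\le\beta$ for $\|y\|\le1$, then $[\max_S|u|]_p\le C_{n,p}\beta$.*

Indeed, Minkowski's inequality gives $[u(y)]_p\le\beta$, so Lemma 1 applies with $\alpha=\beta$ and $EN^p\le3$.

**Lemma 2.** *Let $\alpha,\beta>0$, $0<w\le1/2$ and $J=J(\alpha,\beta,w)$. There is a function $\psi(y,\theta)$, infinitely differentiable in $y\in R^n$, with the following properties. It is a nonincreasing function of $\|y-\theta\|$, equals $1$ at $y=\theta$, and vanishes for $\|y-\theta\|\ge1/2$. Its derivatives of orders $0,\dots,3$ are bounded by $Cw^{-3}$. For every $y\in S$,*

$$[\psi(y,\theta)]_p+[\psi'(y,\theta)]_p\le\frac{C\min(\alpha,\beta)}J,\qquad[\psi''(y,\theta)]_p\le\frac{C\beta}J .$$

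Proof. Put $t_j=2^{-j}$, and let $j$ run over the nonnegative integers with $t_j>w$. Define

$$d_j=\min(\alpha,\beta t_j),\qquad\mu_j=d_j^{\,q}\,t_{j+1}^{1-(n-2)/(p-1)},\qquad\mu=\sum_j\mu_j,\qquad\omega_j=\mu_j/\mu .$$

Splitting the integral at the points $t_j$ shows that $\mu\ge J^q$. Therefore

$$\sum_jt_{j+1}^{n-1}\Big(\frac{\omega_j}{t_{j+1}d_j}\Big)^p=\sum_j\omega_j^p\mu_j^{1-p}=\mu^{1-p}\le J^{-p}.\tag{3}$$

Take $\psi=\sum_j\omega_j\,\eta(\|y-\theta\|/t_j)$. Its derivatives of positive order vanish outside the disjoint shells $t_j/4<\|y-\theta\|<t_j/2$. On the $j$-th shell $\|\psi^{(i)}\|\le C\omega_jt_j^{-i}$ for $i=1,2,3$, which gives the uniform bound.

By (1), the event $\|y-\theta\|\le t_j/2$ has probability at most $t_{j+1}^{n-1}$. The estimates of $[\psi']_p$ and $[\psi'']_p$ now follow from (3), because $d_j\le\min(\alpha,\beta)$ and $d_j/t_j\le\beta$. Finally, (3) also gives

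$$[\psi]_p\le\sum_j\omega_jt_{j+1}^{(n-1)/p}\le\sum_jt_{j+1}d_j/J\le\min(\alpha,\beta)/J.\qquad∎$$

We now compare the problems

$$\min_{x\in R^n}H(x)\tag{4}$$

and

$$\min_{x\in R^n}h(x,\xi).\tag{5}$$

Let $x^*$ be a local solution of (4), and let $U=\{x\mid\|x-x^*\|<\delta\}$, $0<\delta<\infty$. Write $\bar h(x)=Eh(x,\xi)$ and $e(x,\xi)=h(x,\xi)-\bar h(x)$. The conditions are as follows.

1. The function $\bar h$ is finite and continuous in $U$. For some $m>0$ and $\gamma\ge0$,
$$\bar h(x)-\bar h(x^*)\ge\frac m2\|x-x^*\|^2-\gamma\|x-x^*\|,\qquad x\in U.$$
2. For almost every $\xi$ the function $e(\cdot,\xi)$ is twice continuously differentiable in $U$.
3. There are $a,b>0$ such that $[e'(x,\xi)]_p\le a$ and $[e''(x,\xi)]_p\le b$ for each $x\in U$.

Condition 1 holds, for example, if $H$ is continuous, $H(x)-H(x^*)\ge\frac m2\|x-x^*\|^2$ in $U$, and the bias $\bar h-H$ has Lipschitz constant $\gamma$. In Condition 3 there is no supremum under the expectation.

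The hypotheses of [2] imply Conditions 1–3 with $p=2$. There $\bar h''(x^*)\ge m_0I$ for some $m_0>0$, and $h''$ has a square integrable Lipschitz constant with mean $\bar c$. After $\delta$ is reduced so that $\bar c\delta\le m_0$, Taylor's formula gives Condition 1 with $m=2m_0/3$ and $\gamma=\|\bar h'(x^*)\|$. It also extends the finite variances at $x^*$ to bounds valid throughout $U$.

Denote by $c(\xi)\in[0,\infty]$ the least Lipschitz constant of $e''(\cdot,\xi)$ in $U$. It need not be finite. For $r>0$ and $0<L\le\infty$ put

$$\alpha=\frac a{mr},\qquad\beta=\frac bm,\qquad w=w(r)=\min\Big\{1,\Big(\frac m{Lr}\Big)^{1/3}\Big\},$$

$$\Psi_L(r)=\alpha+\min(\beta,\sqrt n\,\alpha)+J(\alpha,\beta,w).$$

Given $\varepsilon$, call $r>0$ admissible if $4\gamma/m\le r\le\varepsilon$. Let $\Psi_L^*(\varepsilon)$ be the infimum of $\Psi_L(r)$ over admissible $r$. Let $Q(\varepsilon)$ be the probability that (5) has no local solution in the ball $\|x-x^*\|\le\varepsilon$.

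**Theorem.** *Let $n\ge2$, $1<p<\infty$, $0<\varepsilon<\delta$ and $\varepsilon\ge4\gamma/m$.*

1) *Under Condition 1, the function $\bar h$ has a local minimizer $\bar x$ with $\|\bar x-x^*\|\le2\gamma/m$.*

2) *Under Conditions 1–3, for every $0<L\le\infty$,*

$$Q(\varepsilon)\le P\{c(\xi)>L/2048\}+C_1\,\Psi_L^*(\varepsilon)^p .\tag{6}$$

*For $L=\infty$ the first term is zero.*

3) *For all values of $n,m,\gamma,a,b,\varepsilon,L$ as above, take $H(x)=\frac m2\|x\|^2$, $x^*=0$ and $\delta=2\varepsilon$. There is an estimate $h$ satisfying Conditions 1–3, with $c(\xi)\le C_2L$ for every $\xi$, such that*

$$Q(\varepsilon)\ge C_3^{-1}\min\{1,\Psi_L^*(\varepsilon)^p\}.\tag{7}$$

*If $\gamma=0$, this estimate is unbiased.*

4) *If $p>(n-1)/2$, then Conditions 1–3 alone imply*

$$Q(\varepsilon)\le C_{n,p}\Big[\Big(\frac a{m\varepsilon}\Big)^p+\Big(\frac bm\Big)^p\Big].$$

*If $p\le(n-1)/2$, then for all $m,a,b,\delta>0$ the function $\frac m2\|x\|^2$ has an unbiased estimate that is infinitely differentiable in $x$, satisfies Conditions 1–3 with $\gamma=0$, and has no stationary point in $R^n$ for any $\xi$.*

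5) *Let $p>(n-1)/2$. Suppose that $h$ is almost surely twice continuously differentiable in $U$ and $[h''(x,\xi)-I]_p\le\beta_0$ for each $x\in U$. Put $z(\xi)=x^*-h'(x^*,\xi)$, and let $0<\rho\le1/4$. The probability that $\|z(\xi)-x^*\|\le\varepsilon/2$ while (5) has no local solution within distance $2\rho\varepsilon$ of $z(\xi)$ is at most $C_{n,p}\,\beta_0^p\,\rho^{-n-p}$.*

The last statement is the usual first-order expansion of the solution, written in coordinates in which $H''(x^*)=I$. Pointwise moments replace the uniform control used for such expansions in [3, 4].

Proof. Let $\bar x$ minimize $\bar h$ over the ball $\|x-x^*\|\le\varepsilon$. Since $\bar h(\bar x)\le\bar h(x^*)$, Condition 1 gives $\|\bar x-x^*\|\le2\gamma/m<\varepsilon$. So $\bar x$ is an interior point, and statement 1) follows.

To prove statement 2), fix an admissible $r$ with $\Psi_L(r)<\infty$ and put

$$u(y)=\frac{e(x^*+ry,\xi)-e(x^*,\xi)}{mr^2}.$$

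Then $[u'(y)]_p\le\alpha$ and $[u''(y)]_p\le\beta$ for $\|y\|\le1$. By Condition 1 and $\gamma\le mr/4$,

$$h(x^*+ry,\xi)-h(x^*,\xi)\ge mr^2\big(\tfrac14+u(y)\big),\qquad y\in S.$$

So if $\max_S|u|<1/4$, every minimizer of $h$ over the ball $\|x-x^*\|\le r$ is interior and is a local solution of (5). By Markov's inequality it suffices to find a random variable $Z\ge0$ such that

$$[Z]_p\le C\Psi_L(r),\qquad\max_S|u|\le Z+\tfrac18\ \text{ whenever }c(\xi)\le L/2048.\tag{8}$$

On the latter event, for finite $L$, the Hessian $u''$ has Lipschitz constant $\lambda=Lr/(2048m)$.

Suppose first that $w\le1/4$. Put $\tilde u(y)=u(y)-u'(0)^Ty$ and $\tilde\alpha=\min(2\alpha,\beta)$. We have

$$\tilde u'(y)=u'(y)-u'(0)=\int_0^1u''(ty)\,y\,dt .$$

Minkowski's inequality gives $[\tilde u'(y)]_p\le\tilde\alpha$ in the unit ball, and then $[\tilde u(y)]_p\le\tilde\alpha$. Apply Lemma 1 to $\tilde u$ with parameters $\tilde\alpha,\beta$. Here $EN^p\le3$ and $J(\tilde\alpha,\beta,w)\le2J(\alpha,\beta,w)$. The remainder is $23\lambda w^3=23/2048$ for finite $L$ and is absent for $L=\infty$. Thus (8) holds with

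$$Z=\|u'(0)\|+1200\,J(\alpha,\beta,w)N .$$

Suppose next that $w>1/4$, so that $\lambda<1/32$. Let $G$ be the mean of $u''$ over the unit ball. On the event in (8), $\|G-u''(0)\|\le\lambda$. For unit vectors $v_1,v_2$ the divergence theorem gives

$$v_1^TGv_2=n\int_S\big(v_1^Tu'(y)\big)\big(v_2^Ty\big)\,d\sigma(y).$$

By Hölder's inequality and (1), $\|G\|\le C\sqrt n\,(\int_S\|u'\|^pd\sigma)^{1/p}$. Hence $[G]_p\le C\sqrt n\,\alpha$. Put

$$Z=\|u'(0)\|+\tfrac12\min\{\|u''(0)\|,\|G\|\}.$$

Taylor's formula gives $\max_S|u|\le Z+\lambda/2+\lambda/6$ on the event in (8). So (8) holds in this case too. Taking the infimum over $r$ proves (6).

We turn to statement 3). The idea is to open a narrow descending channel in a random direction, so that a fixed point is unlikely to lie in it. After division by $m$ we may assume $m=1$. Put

$$\nu=\min\{1,\Psi_L^*(\varepsilon)\}>0,\qquad A=a/\nu,\qquad B=b/\nu .$$

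Since $\Psi_L$ is homogeneous of degree one in $(a,b)$, every admissible $r$ satisfies

$$A/r+\min(B,\sqrt n\,A/r)+J(A/r,B,w(r))\ge1.\tag{9}$$

We shall construct a continuously differentiable $\bar h$ satisfying Condition 1 and a function $F(x,\theta)$, smooth in $x$, with two properties. First, $\bar h-F$ has no stationary point with $\|x\|\le\varepsilon$. Second, for some $C_0\ge1$ and every $x\in U$,

$$[F'(x,\theta)]_p\le C_0A,\qquad[F''(x,\theta)]_p\le C_0B,\qquad\|F'''(x,\theta)\|\le C_0L.\tag{10}$$

This suffices. Let $\zeta$ be independent of $\theta$, take each of the values $\pm1$ with probability $\frac12(\nu/C_0)^p$, and be zero otherwise. For $\xi=(\zeta,\theta)$ the estimate $h=\bar h-\zeta F$ has mean $\bar h$, satisfies Conditions 1–3, and has $c(\xi)\le C_0L$. When $\zeta=1$ it has no local minimum with $\|x\|\le\varepsilon$, which gives (7). In each case below $\bar h=H$ if $\gamma=0$.

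If $2A>\varepsilon$, take $\bar h=H$ and $F=2A\theta^Tx$. The only stationary point is $2A\theta$, which lies outside the ball.

From now on let $2A\le\varepsilon$, and put

$$r_0=\max\{2A,\ 4\gamma,\ \min(1/L,\varepsilon)\}\le\varepsilon .$$

Every $r\in[r_0,\varepsilon]$ is admissible, and for such $r$ the last two terms in (9) have sum at least $1/2$. If $r_0\le1/L$, then $w(r_0)=1$ and the last term vanishes at $r_0$. In that case

$$B\ge1/2,\qquad r_0\le2\sqrt n\,A.\tag{11}$$

If $\varepsilon\le1/L$, then $r_0=\varepsilon$, and we take $\bar h=H$ and $F=2A\theta^Tx+\frac12(\theta^Tx)^2$. The bounds (10) follow from (1) and (11). The derivative of $\bar h-F$ in the direction $\theta$ equals $-2A$ everywhere.

There remains the case $\varepsilon>1/L$, in which $r_0\ge1/L$. Write $s=\|x\|$. If $r_0=1/L$, put $\kappa=1$ and $\bar h=s^2/2$. If $r_0>1/L$, put $\kappa=0$ and $\bar h=\frac12(s-\gamma)_+^2$, and note that then $r_0=\max(2A,4\gamma)$. Both choices satisfy Condition 1.

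Let $r_i=2^ir_0$ for $0\le i\le l$, where $r_l\le\varepsilon<2r_l$. For any $\alpha,\beta>0$ and $w\le1/2$, integration over $[1/2,3/4]$ shows that

$$J(\alpha,\beta,w)\ge\tfrac18(4/3)^{(n-2)/p}\min(\alpha,\beta)\ge C^{-1}\min(\beta,\sqrt n\,\alpha).$$

For finite $L$ put $w_i=w(r_i)/2=\frac12(Lr_i)^{-1/3}$. The last inequality and (9) give

$$J(A/r_i,B,w_i)\ge C^{-1}.\tag{12}$$

For $L=\infty$ they give (12) with $0$ in place of $w_i$. By monotone convergence we can then choose $w_i\in(0,1/2]$ satisfying (12) with $C$ doubled.

Let $\psi_i$ be the function of Lemma 2 for the parameters $A/r_i,B,w_i$. Put $\eta_i(s)=\eta(4s/r_i)$ for $i\le l$ and $\eta_{l+1}=1$. The functions $\chi_i=\eta_{i+1}-\eta_i$ are nonnegative and have sum $1-\eta_0$. Define

$$F(x,\theta)=2A\theta^Tx+\frac\kappa2\,\eta_0(s)(\theta^Tx)^2+\frac{s^2}2\sum_{i=0}^l\chi_i(s)\,\psi_i(x/s,\theta).\tag{13}$$

The last sum vanishes near the origin, so $F$ is smooth.

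We check (10). Within $U$ the $i$-th term of the sum is supported in $r_i/16\le s\le4r_i$, so at most seven terms contribute at any point. Its derivative of order $j\le3$ is bounded by

$$Cr_i^{2-j}\big(|\psi_i|+\dots+\|\psi_i^{(j)}\|\big),$$

where $\psi_i$ and its derivatives are evaluated at $(x/s,\theta)$. By Lemma 2 and (12), the gradient and Hessian of this term have $[\,\cdot\,]_p$-norms at most $CA$ and $CB$. Its third derivative is at most $Cr_i^{-1}w_i^{-3}\le 8CL$.

The middle term of (13) occurs only when $r_0=1/L$, and it is supported in $s\le r_0/8$. Its first three derivatives are bounded by $C|\theta^Tx|$, $C$ and $C/r_0=CL$. So (1) and (11) give the required bounds for it. The linear term contributes $2A$ to the gradient, and (10) follows.

Next we show that $\bar h-F$ has no stationary point. Its gradient at the origin is $-2A\theta$. For $x\ne0$ let $\varphi$ be the angle between $x$ and $\theta$.

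- If $0<\varphi\le\pi/2$, both $\cos^2\varphi$ and the $\psi_i$ have nonpositive derivatives in $\varphi$. Hence $\partial_\varphi(\bar h-F)\ge2As\sin\varphi>0$.
- If $\varphi>\pi/2$, the $\psi_i$ vanish. Since $\eta_0\le1$ and $\eta_0'\le0$, we have $\partial_s(\bar h-F)\ge\partial_s\bar h-\kappa s+2A|\cos\varphi|>0$.
- If $\varphi=0$ and $\kappa=1$, then $\bar h-F=-2As$ along the ray.
- If $\varphi=0$ and $\kappa=0$, then $\partial_s(\bar h-F)\le(s-\gamma)_+-2A-s(1-\eta_0(s))$. For $s\ge r_0/8$ this is at most $-2A$. For $s<r_0/8=\max(A/4,\gamma/2)$ it is at most $A/4-2A$.

This completes the proof of statement 3).

The first half of statement 4) is (6) with $L=\infty$ and $r=\varepsilon$, because $J(\alpha,\beta,0)\le\beta J(1,1,0)<\infty$.

For the second half let $p\le(n-1)/2$ and, as before, $m=1$. Now $J=J(1,1,w)\to\infty$ as $w\to0$. Take $\psi$ from Lemma 2 with $\alpha=\beta=1$. The mean $\bar\psi=E\psi(y,\theta)$ is the same for all $y\in S$ and is at most $C/J$. With $\xi=\theta$ put

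$$h(x,\theta)=\frac{s^2}2-\frac a2\,\theta^Tx-s^2\big(1-\eta(s/a)\big)\big(\psi(x/s,\theta)-\bar\psi\big).$$

This estimate is smooth and unbiased. Lemma 2 gives $[e']_p\le a/2+C\delta/J$ and $[e'']_p\le C/J$ in $U$. Choose $w$ so small that Condition 3 holds and $\bar\psi\le1/2$.

The gradient at the origin is nonzero. For $0<\varphi<\pi$ we have $\partial_\varphi h\ge\frac a2s\sin\varphi>0$. The function $s^2(1-\eta(s/a))$ is nondecreasing, so $\partial_sh>0$ on the ray $\varphi=\pi$. On the ray $\varphi=0$ we have $\partial_sh\le s-a/2<0$ for $s<a/2$, and

$$\partial_sh=s-a/2-2(1-\bar\psi)s\le-a/2\qquad\text{for }s\ge a/2 .$$

Thus $h$ has no stationary point, and statement 4) is proved.

In statement 5), replacing $h(x)$ by $\varepsilon^{-2}h(x^*+\varepsilon x)$ reduces the claim to $x^*=0$ and $\varepsilon=1$. Write $h(x,\xi)=\frac12\|x-z\|^2+R(x)$. Then $R'(0)=0$ and $[R''(x)]_p\le\beta_0$, so $[R'(x)]_p\le\beta_0$ in the unit ball. Choose a nonrandom $\rho/4$-net $\{x_i\}$ in the ball $\|x\|\le1/2$ with at most $(5/\rho)^n$ points, and put

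$$u_i(y)=\rho^{-2}\big(R(x_i+\rho y)-R(x_i)\big).$$

The Corollary gives $[\max_S|u_i|]_p\le C_{n,p}\beta_0/\rho$. Hence $\max_S|u_i|<1/4$ for all $i$, except on an event of probability at most $C_{n,p}\beta_0^p\rho^{-n-p}$. Outside this event, if $\|z\|\le1/2$, choose $i$ with $\|x_i-z\|\le\rho/4$. For $y\in S$,

$$h(x_i+\rho y,\xi)-h(x_i,\xi)=\tfrac12\rho^2+\rho\,y^T(x_i-z)+\rho^2u_i(y)>0 .$$

So (5) has a local solution within $\rho$ of $x_i$, and therefore within $2\rho$ of $z$. ∎

For comparison with [2], take $p=2$. If $Lr\le m$, the integral $J$ vanishes. Then (6) gives a three-term bound of the same form as in [2],

$$Q(\varepsilon)\le P\{c(\xi)>L/2048\}+C(\alpha^2+\beta^2),$$

and its proof uses the two variances only at $x^*$. Our numerical constants are larger than those of [2]. We also do not assert uniqueness of $\bar x$, which can fail under Condition 1.

The main gain is in the range $Lr>m$. Take $L=\infty$, so that the infimum defining $\Psi_L^*$ is attained at $r=\varepsilon$, and put $\alpha=a/(m\varepsilon)$, $\beta=b/m$. Splitting the integral at $t=\min(1,\alpha/\beta)$ and using (6), (7) and statement 4), we obtain the supremum of $Q(\varepsilon)$ over all problems satisfying Conditions 1–3 with the given $m,\gamma,a,b$ and $\delta=2\varepsilon$. For $n\le4$ the entries are exact up to absolute factors.

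| Dimension | Worst-case probability of failure |
|---|---|
| $n=2$ | $\min\{1,\ \alpha^2\}$ |
| $n=3$ | $\min\{1,\ \alpha^2\ln(2+\beta/\alpha)\}$ |
| $n=4$ | $\min\{1,\ \alpha^2+\alpha\beta\}$ |
| $n\ge5$ | exactly $1$ |

With a finite $L$ one has $J^2\le\beta^2\ln(1/w)$ for $n=5$ and $J^2\le\beta^2w^{5-n}$ for $n\ge6$. So for small $\beta$ the bound (6) stays informative far beyond the range $Lr\le m$ in these dimensions too.

The case $n=4$ cannot be obtained from a uniform estimate of $e$ over a ball. Since $W^{2,2}(R^4)$ is not embedded in $L^\infty$, there are smooth compactly supported functions of arbitrarily small $W^{2,2}$-norm and arbitrarily large height. Give such a function a random sign and centre it at a uniformly distributed point of $U$. The resulting error has arbitrarily small $a$ and $b$, while its supremum over $U$ is arbitrarily large.

Finally, consider the problem that motivated [2]. The probability function $P\{f(x,\xi)\le0\}$ is estimated from $k$ independent observations by

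$$v_k(x)=\frac1k\sum_{i=1}^k\int_{-\infty}^{-f(x,\xi_i)/h_k}K(t)\,dt,\qquad0<h_k\le1 .$$

Let $K$ be continuously differentiable with compact support. Let $f$ be twice continuously differentiable in $x$ with uniformly bounded first and second derivatives, and let $f(x,\xi)$ have a density bounded uniformly in $x\in U$. The first two derivatives of each summand are $O(h_k^{-1})$ and $O(h_k^{-2})$, and they are nonzero with probability $O(h_k)$. Hence Condition 3 holds with $a^2=O(1/(kh_k))$ and $b^2=O(1/(kh_k^3))$. Suppose that $2\le n\le4$ and that $Ev_k$ satisfies Condition 1 with fixed $m,\delta$ and with $\gamma=\gamma_k$. Then for $0<\varepsilon<\delta$ and $\varepsilon\ge4\gamma_k/m$,

$$Q(\varepsilon)=O\Big(\frac1{kh_k\varepsilon^2}+\frac1{kh_k^2\varepsilon}\Big),$$

although $v_k''$ need not satisfy any Lipschitz condition.

## SUMMARY

A goal function on $R^n$, $n\ge2$, is replaced by a random estimate whose mean grows quadratically from a local minimum, up to a bias term. The centred estimate is twice continuously differentiable, and its gradient and Hessian have bounded $p$-th moments, $1<p<\infty$, at each point of a ball. For distances at least a fixed multiple of the bias divided by the curvature, we bound from above and below the worst-case probability that the estimate has no local minimum within that distance. The bounds agree up to factors, depending only on $p$, in the probability and in the Lipschitz bound for the centred Hessian. The Lipschitz condition can be omitted if and only if $p>(n-1)/2$, which for variances means $n\le4$.
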